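\documentclass[12pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{coro}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}
\newtheorem{algo}[teo]{Algorithm}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\M}{\mathcal{M}_N}
\newcommand{\NB}{\mathcal{N}_{\mathbb{B}}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The oracle cost of convexifying a monotone inclusion: enlargements, gap functions and convex merit functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate zeros of a maximal monotone operator on $\R^N$ can be described by convex objects, such as the $\epsilon$-enlargement or the dual gap function. We determine what it costs to evaluate such a description from an oracle. Among all convex functions that separate the points of residual at most $\epsilon$ from those of residual at least a fixed constant, the cheapest one requires $\exp(\Theta(N/\ln(1/\epsilon)))$ calls, up to polynomial factors. The lower bound holds for randomized procedures, resolvent oracles and firmly nonexpansive operators. Thus, in contrast with convex minimization, monotone inclusions have no tractable convex merit function with dimension-free error bounds. We also find the exact accuracy beyond which testing membership in an enlargement takes exponentially many calls. It is the same for every enlargement satisfying the transportation formula, and one resolvent attains it.
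\end{abstract}

\section{Introduction and motivation}

Bundle methods for minimizing a convex function $f$ rest on two convex objects: the error $f-\min f$ and the $\epsilon$-subdifferential. To extend these methods to the inclusion
\begin{equation}\label{inc}
0\in T(x),
\end{equation}
with $T$ maximal monotone on $\R^N$, Burachik, Sagastiz\'abal and Svaiter \cite{BSS1,BSS2} replaced the $\epsilon$-subdifferential by the enlargement of \cite{BIS},
\[
T^{\epsilon}(x):=\{v:\ \ip{w-v}{y-x}\geq-\epsilon\ \ \forall (y,w)\in\Gr(T)\}.
\]
Their conceptual algorithm uses the element of least norm of $T^\epsilon(x)$. Its implementable version replaces this set by a polyhedron, obtained from the answers of an oracle through the transportation formula. Nagesseur \cite{Nag} uses two such polyhedral approximations at each iteration, with the aim of implementing other methods that are stated in terms of $T^\epsilon$. These works prove convergence. They leave open how well the enlargement itself can be approximated, by polyhedra or by any other means.

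The counterpart of $f-\min f$ is the \emph{dual gap function}
\[
G(x):=\inf\{\epsilon\geq0:\ 0\in T^\epsilon(x)\},
\]
the usual measure of accuracy for monotone variational inequalities \cite{Aus,Nem}. It is convex, but its value is given by a nonconcave maximization. There are many other convex descriptions of a monotone operator: the functions of Krauss \cite{Kra}, Fitzpatrick \cite{Fit} and Ghoussoub \cite{Gho}, and the family of enlargements studied in \cite{Sva,BS}. For operators with an explicit conic structure, Juditsky and Nemirovski \cite{JN} obtain tractable convex reformulations. For a general operator, the merit functions that one knows how to compute, such as the residual
\[
r(x):=\|x-(I+T)^{-1}(x)\|
\]
or the regularized gap \cite{Fuk}, are not convex. The accuracy certificates of \cite{NOR} bound $G$ from above at the points produced by an algorithm, but they do not evaluate it.

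This raises the following question. \emph{Does a monotone inclusion have any convex measure of accuracy that can be evaluated efficiently from an oracle?}

We show that it does not, and we determine the cost. Normalize the domain and the values of the operator to the unit ball. Call \emph{convexification} any rule that assigns to each operator a convex function with values in $[0,1]$ which is below a fixed level where $r\leq\epsilon$, and above that level by a fixed margin where $r\geq1/12$. No formula is prescribed, and $\epsilon$ may be as small as one likes. Our main result, Theorem~\ref{main}, says that evaluating the best convexification takes
\begin{equation}\label{rate}
\exp\left(\Theta\left(\frac{N}{\ln(1/\epsilon)}\right)\right)
\end{equation}
oracle calls, up to polynomial factors. A convex merit function with error bounds independent of $N$ therefore costs $\exp(\Omega(N))$ calls, however weak these bounds are. Polynomial cost requires $\epsilon\leq\exp(-\Omega(N/\ln N))$. By comparison, an $\epsilon$-solution of (\ref{inc}) can be found with a number of calls polynomial in $N$ and $\ln(1/\epsilon)$, and $f-\min f$ can be evaluated with a number of calls independent of $N$.

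For enlargements we obtain an exact threshold (Theorem~\ref{thr}). One resolvent distinguishes $0\in T^\epsilon(0)$ from $0\notin T^\gamma(0)$ when
\[
\gamma\geq\sqrt{\epsilon(2-\epsilon)}.
\]
For every smaller $\gamma$, exponentially many calls are needed, and this remains true for any enlargement satisfying the transportation formula.

Hiding a random direction from an algorithm is a classical technique \cite{NY}, and one use of it gives Theorem~\ref{thr}. It does not suffice for (\ref{rate}) when $\epsilon$ is small, because a convex combination of $\epsilon$-solutions has residual $O(\sqrt\epsilon)$. We use instead a chain of about $\ln(1/\epsilon)$ operators, and alternate an application of convexity with a change of operator that the algorithm cannot detect. The upper bound comes from an inequality between resolvents at different scales. It produces a nearly convex function, which we make exactly convex by a log-Laplace transform and evaluate with the integration algorithm of Applegate and Kannan \cite{AK}. Exponential lower bounds for Minty solutions were proved in \cite{AFSZ} for operators that are not monotone. All our operators are monotone.

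\section{Preliminary results}

\subsection{Notations and assumptions}

Throughout, $N\geq2$.
\begin{description}
\item[-] $\B$ is the closed unit ball of $\R^N$, and $\NB$ is its normal cone operator.
\item[-] $\M$ is the class of maximal monotone operators $A$ on $\R^N$ with range in $\B$. They are defined everywhere. The firmly nonexpansive ones form the subclass $\mathcal{F}_N$; these are single-valued and $1$-Lipschitz.
\item[-] To $A\in\M$ we associate the maximal monotone operator $T:=A+\NB$, its resolvents $J_\lambda:=(I+\lambda T)^{-1}$, and the residual $r_A(x):=\|x-J_1(x)\|$.
\item[-] For a unit vector $u$, $P_\omega(u):=\{z:|\ip{u}{z}|\leq\omega\}$.
\end{description}
If $x\in\B$ and $v\in A(x)$, then $x=J_1(x+v)$, and so $r_A(x)\leq\|v\|\leq1$.

A \emph{procedure} is a measurable, possibly randomized, algorithm with unlimited arithmetic. It learns about $A$ through two kinds of calls.
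\begin{description}
\item[-] A \emph{forward call} at $z\in\B$ returns the value at $z$ of a selection of $A$. We say that it \emph{touches} $z$.
\item[-] A \emph{resolvent call} at $(\lambda,p)\in(0,\infty)\times\R^N$ returns $J_\lambda(p)$. It touches $J_\lambda(p)\in\B$.
\end{description}
A procedure must be correct for every selection. Its \emph{cost} $Q$ is the largest number of calls in a run. Our lower bounds allow both kinds of calls, and the upper bound in Theorem~\ref{main} uses forward calls only. Calls outside $\B$ are treated in Remark~\ref{outside}.

\subsection{Enlargements and convex merit functions}

Write $v\in T^\epsilon_{\rm tr}(x)$ if there are finitely many $(z^i,w^i)\in\Gr(T)$ and convex weights $\alpha_i$ such that
\[
x=\sum_i\alpha_iz^i,\qquad v=\sum_i\alpha_iw^i,\qquad \sum_i\alpha_i\ip{w^i-v}{z^i-x}\leq\epsilon .
\]
The transportation formula \cite{BSS1} gives $T^\epsilon_{\rm tr}(x)\subset T^\epsilon(x)$. Every enlargement in the family of \cite{Sva,BS} lies between these two sets.

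\begin{defi}\label{def}
Let $\mathcal{C}\subset\M$, $0<\epsilon<\gamma$ and $\eta>0$. An \emph{$(\epsilon,\gamma,\eta)$-convexification} of $\mathcal{C}$ is a family of convex functions $\psi_A:\B\to[0,1]$, $A\in\mathcal{C}$, such that, for some number $a$ and all $A\in\mathcal C$, $x\in\B$,
\[
r_A(x)\leq\epsilon\ \Rightarrow\ \psi_A(x)\leq a,\qquad\quad r_A(x)\geq\gamma\ \Rightarrow\ \psi_A(x)\geq a+\eta .
\]
A procedure \emph{evaluates it with precision $\delta$} if, for all $A\in\mathcal{C}$ and all inputs $x\in\B$, its output $Y\in[0,1]$ satisfies $\mathbb{E}|Y-\psi_A(x)|\leq\delta$.
\end{defi}

\begin{remark}\label{examples}
For $x\in\B$, one has $G(x)=\sup\{\ip{w}{x-y}:y\in\B,\ w\in A(y)\}\in[0,2]$. Since $x-J_1(x)\in T(J_1(x))$, monotonicity gives
\[
r_A(x)^2\leq G(x)\leq3r_A(x).
\]
So $G/2$ is a convexification of $\M$ whenever $3\epsilon<\gamma^2$.

If $A=\partial f$, the same inequalities hold for $f-\min_\B f$. This function can be evaluated with $O(\delta^{-2})$ forward calls. Indeed, the projected subgradient method gives an approximate minimizer $\bar x$, and $f(x)-f(\bar x)$ is the integral of a bounded monotone function along $[\bar x,x]$.
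\end{remark}

\subsection{Some useful tools}

We quote two theorems. The first is the usual form of the Debrunner--Flor theorem, applied to the inverse operator.

\begin{teo}[\cite{DF}, {\cite[Chapter 21]{BC}}]\label{DF}
Every nonempty monotone subset of $\R^N\times\B$ is contained in the graph of an element of $\M$.
\end{teo}

\begin{teo}[\cite{AK}]\label{AK}
Let $F$ be $L$-Lipschitz on a cube $\Omega\subset\R^N$ of side $d$, and suppose that
\[
F(\alpha p+(1-\alpha)q)\geq\alpha F(p)+(1-\alpha)F(q)-\Delta\qquad(p,q\in\Omega,\ \alpha\in[0,1]).
\]
A randomized algorithm computes $\int_\Omega\exp F$ with relative error at most $\delta$, with probability at least $1-\delta$, from a number of values of $F$ that is polynomial in $N$, $Ld$, $1/\delta$ and $\exp\Delta$.
\end{teo}

The next two lemmas are standard in substance.

\begin{lem}\label{hide}
Run a procedure of cost $Q$, with a fixed input, on a single-valued $A\in\M$. Fix a unit vector $e$ and $\omega\in(0,1)$. For a unit vector $u\perp e$, let $\pi(u)$ be the probability that the run touches a point outside $P_\omega(u)$.
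\begin{description}
\item[(i)] The mean of $\pi(u)$ over the unit sphere of $e^\perp$ is at most $2Q\exp(-(N-1)\omega^2/2)$.
\item[(ii)] Let $A'\in\M$ satisfy $A(z)\in A'(z)$ for all $z\in\B\cap P_\omega(u)$. For a suitable selection of $A'$, the runs on $A$ and $A'$ with the same random seed coincide with probability at least $1-\pi(u)$.
\end{description}
\end{lem}

\begin{proof}
The points touched by the run on $A$ lie in $\B$ and do not depend on $u$. For $z\in\B$, the set of $u$ with $|\ip{u}{z}|>\omega$ has measure at most $2\exp(-(N-1)\omega^2/2)$ \cite[Lemma 2.2]{Ball}. A union bound gives (i).

For (ii), select $A(z)$ at every $z\in\B\cap P_\omega(u)$. If $y=J_\lambda(p)$ lies in $P_\omega(u)$, then $p-y\in\lambda(A'+\NB)(y)$, so the resolvent call has the same answer for $A'$. The two runs therefore agree as long as the first one touches only points of $P_\omega(u)$.
\end{proof}

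\begin{lem}\label{resol}
Let $\Lambda:=1+\|p\|+\lambda$ and $\xi\in(0,1)$. The point $J_\lambda(p)$ can be found within distance $\xi$, deterministically, with $O(N\ln(N\Lambda/\xi))$ forward calls.
\end{lem}

\begin{proof}
Put $C_0:=\B$. For $i=1,\dots,k$, let $x^i$ be the centroid of $C_{i-1}$, obtain $f^i\in x^i-p+\lambda A(x^i)$, and put $C_i:=\{y\in C_{i-1}:\ip{f^i}{y-x^i}\leq0\}$. If some $f^i=0$, then $x^i=J_\lambda(p)$. Otherwise, Gr\"unbaum's inequality \cite{Gru} gives $\vol(C_k)<\alpha^N\vol(\B)$, with $\alpha:=\exp(-k/(3N))$.

By monotonicity, the convex set
\[
D:=\{y\in\B:\ \|x^i-y\|^2\leq\ip{f^i}{x^i-y},\ i=1,\dots,k\}
\]
contains $J_\lambda(p)$. For $y\in D$, some point of $(1-\alpha)y+\alpha\B$ is cut off at some step $i$, and then $\|x^i-y\|^2\leq\ip{f^i}{x^i-y}\leq2\alpha\Lambda$. Thus $D$ is covered by $k$ balls of radius $\sqrt{2\alpha\Lambda}$. Being convex, it has diameter at most $2k\sqrt{2\alpha\Lambda}$. It suffices to return any point of $D$.
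\end{proof}

\section{What an oracle reveals about the enlargements}

We test the pair $(x,v)=(0,0)$. The first inequality below is the known Br{\o}ndsted--Rockafellar estimate \cite{BSS1}; see also \cite{Car}.

\begin{lem}\label{oneres}
Let $A\in\M$ and $\rho:=r_A(0)$. Then $\rho^2\leq G(0)\leq\sqrt{\rho^2(2-\rho^2)}$.
\end{lem}

\begin{proof}
Put $z:=J_1(0)$. Then $-z\in T(z)$, so $G(0)\geq\rho^2$. Let $y\in\B$ and $w\in A(y)$ be such that $g:=-\ip{w}{y}\geq0$. From $\ip{w+z}{y-z}\geq0$ we get
\[
g+\rho^2\leq\ip{z}{y-w}\leq\rho\sqrt{2+2g}.
\]
Squaring gives $g^2\leq2\rho^2-\rho^4$.
\end{proof}

In the worst case, no subexponential number of calls gives a better estimate.

\begin{teo}\label{thr}
Let $0<\epsilon<\gamma<1$.
\begin{description}
\item[(i)] If $\gamma\geq\sqrt{\epsilon(2-\epsilon)}$, one resolvent call suffices to answer \textsc{yes} whenever $0\in T^\epsilon(0)$ and \textsc{no} whenever $0\notin T^\gamma(0)$.
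\item[(ii)] If $\gamma<\sqrt{\epsilon(2-\epsilon)}$, there is $\omega=\omega(\epsilon,\gamma)>0$ with the following property. Suppose that, for every $A\in\M$ and with probability at least $2/3$, a procedure answers \textsc{yes} when $0\in T_{\rm tr}^\epsilon(0)$ and \textsc{no} when $0\notin T^\gamma(0)$. Then its cost is at least $\frac1{12}\exp((N-1)\omega^2/2)$.
\end{description}
\end{teo}

\begin{proof}
(i) Answer \textsc{yes} if and only if $r_A(0)^2\leq\epsilon$, and apply Lemma~\ref{oneres}.

(ii) Choose $\rho>0$ and $\gamma'$ with $\rho^2<\epsilon$ and $\gamma<\gamma'<\sqrt{\rho^2(2-\rho^2)}$. Put $c:=\sqrt{(1+\gamma')/2}$ and $s:=\sqrt{1-c^2}$. Then $\rho\leq c<1$. The upper bound on $\gamma'$ is equivalent to $\gamma'+\rho^2<2c\rho$, that is, to $(c-\rho)^2<s^2$. Hence
\[
\omega:=\min\{\epsilon-\rho^2,\ s^2-(c-\rho)^2\}>0.
\]
Let $\phi(t)$ be the projection of $t-2\rho$ onto $[-1,1]$. For $|t|\leq1$,
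\begin{equation}\label{phi}
-t\phi(t)\leq\rho^2,\qquad (c+\phi(t))(c-t)\leq(c-\rho)^2 .
\end{equation}
When $\phi(t)=t-2\rho$, both follow from $4\alpha\beta\leq(\alpha+\beta)^2$. Otherwise $\phi(t)=-1$ and $t\leq2\rho-1\leq\rho^2\leq c$, and both are immediate.

Fix a unit vector $e$ and put $A(z):=\phi(\ip{e}{z})e$. By Lemma~\ref{hide}(i), some unit vector $u\perp e$ satisfies $\pi(u)\leq2Q\exp(-(N-1)\omega^2/2)$. Let $\Gamma$ be the graph of $A$ over $\B\cap P_\omega(u)$. We extend $\Gamma$ in two ways. Below, $z\in\B\cap P_\omega(u)$ and $t:=\ip{e}{z}$.

First, add the two pairs $(y,y)$ with $y=\pm\sqrt\epsilon\,u$. They are monotonically related to each other, and (\ref{phi}) gives
\[
\ip{y-A(z)}{y-z}\geq\epsilon-\omega+t\phi(t)\geq0 .
\]
Theorem~\ref{DF} yields an extension $A_{\rm yes}\in\M$. The two pairs, with equal weights, show that $0\in T^\epsilon_{\rm tr}(0)$ for this operator.

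Second, add instead the pair $(y,w):=(ce+su,-ce+su)\in\B\times\B$. By (\ref{phi}),
\[
\ip{w-A(z)}{y-z}\geq s^2-\omega-(c+\phi(t))(c-t)\geq0 .
\]
We obtain an extension $A_{\rm no}\in\M$, for which $0\notin T^\gamma(0)$ because $-\ip{w}{y}=\gamma'>\gamma$.

On $A$, one of the two answers has probability at most $1/2$. By Lemma~\ref{hide}(ii), it has probability at most $1/2+\pi(u)$ on the extension for which it is the correct answer. Thus $\pi(u)\geq1/6$.
\end{proof}

\section{The cost of a convexification}

Theorem~\ref{thr} leaves room for a tractable convex description that is much less accurate than the enlargements. We now consider all convexifications. In this section,
\[
K:=\ln(1/\epsilon).
\]

\subsection{The lower bound}

Let $0<\epsilon<\gamma\leq1/12$, so that $K>2$. Define $n$, $h$, $\omega$ and an acute angle $\theta$ by
\[
n:=\lceil64K\rceil,\qquad h:=\frac2n,\qquad \omega:=\frac1{16\sqrt n},\qquad\cos\theta=1-\frac1{2n}.
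\]
For $j=0,\dots,n$ and a unit vector $e$, put
\[
g_j(t):=\min\left\{1,\ \left(t-\tfrac14\right)_+\exp\big(K(t-jh)\big)\right\},\qquad S_{j,e}(z):=g_j(\ip{e}{z})\,e .
\]
The function $g_j$ is continuous and nondecreasing, so $S_{j,e}\in\M$. Given an orthonormal pair $(e,u)$, we rotate it in its plane by the angles $\pm\theta$:
\[
e_\pm:=\cos\theta\,e\pm\sin\theta\,u,\qquad u_\pm:=\mp\sin\theta\,e+\cos\theta\,u .
\]
The following lemma glues one operator of level $j$ to two operators of level $j+1$.

\begin{lem}\label{glue}
For $j<n$, the union of the graph of $S_{j,e}$ over $P_\omega(u)$, the graph of $S_{j+1,e_+}$ over $P_\omega(u_+)$ and the graph of $S_{j+1,e_-}$ over $P_\omega(u_-)$ is monotone.
\end{lem}

\begin{proof}
Each piece is monotone. Take $(z,gb)$ and $(z',g'b')$ in two different pieces. Here $b,b'\in\{e,e_+,e_-\}$ are the directions of these pieces, and $g,g'\geq0$ are the values of their profiles at $t:=\ip{b}{z}$ and $t':=\ip{b'}{z'}$. The angle $\vartheta$ between $b$ and $b'$ is $\theta$ or $2\theta$, and is acute. Since $z$ and $z'$ lie in their respective slabs,
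\[
\ip{b}{z'}\leq t'\cos\vartheta+\omega\sin\vartheta,\qquad \ip{b'}{z}\leq t\cos\vartheta+\omega\sin\vartheta .
\]
Therefore
\[
\ip{gb-g'b'}{z-z'}\geq(g-g')(t-t')\cos\vartheta+(1-\cos\vartheta)(gt+g't')-(g+g')\,\omega\sin\vartheta .
\]
The profiles vanish on $(-\infty,1/4]$, so $gt+g't'\geq(g+g')/4$. Moreover,
\[
\frac{1-\cos\vartheta}{\sin\vartheta}=\tan\frac\vartheta2\geq\sin\frac\theta2=\frac1{2\sqrt n}=8\omega .
\]
Using $1-\cos\vartheta\geq1/(2n)$, we obtain
\begin{equation}\label{slack}
\ip{gb-g'b'}{z-z'}\geq(g-g')(t-t')\cos\vartheta+\frac{g+g'}{16n}.
\end{equation}

If both pieces have level $j+1$, then $(g-g')(t-t')\geq0$. Otherwise we may assume that $g=g_j(t)$ and $g'=g_{j+1}(t')$. If $t'\leq t$, then $g'\leq g$. If $t'\geq t+h$, then $g'\geq g$. In both cases the product is again nonnegative. Finally, if $t<t'<t+h$, then $g'\geq\exp(-Kh)g\geq(1-Kh)g$, and so
\[
(g-g')(t-t')\geq-Kh^2g=-\frac{4K}{n^2}\,g\geq-\frac{g}{16n}.
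\]
In every case the right-hand side of (\ref{slack}) is nonnegative.
\end{proof}

For $S\in\M$, the operator $\widehat S:=I-(I+S)^{-1}$ belongs to $\mathcal{F}_N$, and
\begin{equation}\label{yos}
v=\widehat S(z)\iff v\in S(z-v).
\end{equation}
Put $A_{j,e}:=\widehat{S_{j,e}}$ and $\ell_j:=\frac12(\cos\theta)^{-j}$. Since $(1-\frac1{2n})^n\geq\frac12$, we have $\ell_j\leq1$ for $j\leq n$. Also,
\begin{equation}\label{mid}
\ell_je=\tfrac12\left(\ell_{j+1}e_++\ell_{j+1}e_-\right).
\end{equation}

\begin{lem}\label{chain}
Let $(e,u)$ be an orthonormal pair.
\begin{description}
\item[(i)] For each $j<n$, there is $A^*\in\mathcal{F}_N$ that equals $A_{j,e}$ on $P_\omega(u)$, $A_{j+1,e_+}$ on $P_\omega(u_+)$, and $A_{j+1,e_-}$ on $P_\omega(u_-)$.
\item[(ii)] $r_{A_{0,e}}(\ell_0e)\geq1/12$ and $r_{A_{n,e}}(\ell_ne)\leq\epsilon$.
\end{description}
\end{lem}

\begin{proof}
(i) Extend the set of Lemma~\ref{glue} to $S\in\M$ by Theorem~\ref{DF}, and put $A^*:=\widehat S$. Let $z\in P_\omega(u)$ and $v:=A_{j,e}(z)$. As $v$ is a multiple of $e$, the point $z-v$ is also in $P_\omega(u)$. Hence $v=S_{j,e}(z-v)\in S(z-v)$, and $A^*(z)=v$ by (\ref{yos}). The other two slabs are treated in the same way.

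(ii) By continuity, some $\sigma\in[0,1/8]$ satisfies $\sigma=g_0(\frac12-2\sigma)$. Put $y:=(\frac12-\sigma)e$. By (\ref{yos}), $A_{0,e}(y)=\sigma e=\ell_0e-y$, so the residual at $\ell_0e$ equals $\sigma$. Since $g_0(t)\geq t-\frac14$ on $[\frac14,1]$, we have $\sigma\geq\frac14-2\sigma$, that is, $\sigma\geq1/12$.

At the other end, $nh=2$, and (\ref{yos}) gives $\|A_{n,e}(\ell_ne)\|\leq g_n(1)\leq\exp(-K)=\epsilon$.
\end{proof}

\begin{prop}\label{lower}
Let $0<\epsilon<\gamma\leq1/12$. If a procedure evaluates an $(\epsilon,\gamma,\eta)$-convexification of $\mathcal{F}_N$ with precision $\delta\leq\eta/(260K)$, then its cost satisfies
\[
Q\geq\frac{\eta}{520K}\exp\left(\frac{N-1}{33280\,K}\right).
\]
\end{prop}

\begin{proof}
Consider the run on the operator $A_{j,e}$ with input $\ell_je$. Let $y_j(e)$ be its expected output, and let $\pi_j(e,u)$ be the probability that it touches a point outside $P_\omega(u)$.

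Fix $j<n$ and $(e,u)$, and take $A^*$ from Lemma~\ref{chain}(i). Outputs lie in $[0,1]$, and the procedure has precision $\delta$ on $A^*$. Lemma~\ref{hide}(ii) therefore gives
\begin{align*}
|y_j(e)-\psi_{A^*}(\ell_je)|&\leq\delta+\pi_j(e,u),\\
|y_{j+1}(e_\pm)-\psi_{A^*}(\ell_{j+1}e_\pm)|&\leq\delta+\pi_{j+1}(e_\pm,u_\pm).
\end{align*}
By (\ref{mid}) and the convexity of $\psi_{A^*}$,
\begin{equation}\label{step}
y_j(e)\leq\frac12\sum_\pm y_{j+1}(e_\pm)+2\delta+\pi_j(e,u)+\frac12\sum_\pm\pi_{j+1}(e_\pm,u_\pm).
\end{equation}
The operator $A^*$ does not appear in (\ref{step}), and every term is measurable in $(e,u)$.

Now let $(e,u)$ be a uniformly distributed orthonormal pair. Each pair $(e_\pm,u_\pm)$ is then uniformly distributed too. Write $\bar y_j$ for the mean of $y_j$ over the sphere, and put
\[
\bar\pi:=2Q\exp\left(-\frac{(N-1)\omega^2}{2}\right)=2Q\exp\left(-\frac{N-1}{512n}\right).
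\]
Averaging (\ref{step}) and using Lemma~\ref{hide}(i), we get $\bar y_j\leq\bar y_{j+1}+2\delta+2\bar\pi$. By Lemma~\ref{chain}(ii), $\bar y_0\geq a+\eta-\delta$ and $\bar y_n\leq a+\delta$. Summing over $j$ yields
\[
\eta\leq2(n+1)\delta+2n\bar\pi .
\]
Since $n+1\leq65K$, the first term is at most $\eta/2$. Thus $\bar\pi\geq\eta/(4n)$, and the bound follows.
\end{proof}

\begin{remark}\label{outside}
For convexifications of $\M$, the bound also holds in the setting of \cite{BSS2,Nag}, where there is no constraint and forward calls are allowed anywhere. Replace each operator $A$ in the proof by $\widetilde A:=(T^{-1}+\NB)^{-1}\in\M$. On $\B$, this operator contains $A$, and $(I+\widetilde A)^{-1}=J_1$. For any $z\in\R^N$, the relation $v\in\widetilde A(z)$ means that $v\in T(y)$ and $z-y\in\NB(v)$ for some $y\in\B$. If we declare this point $y$ to be touched, Lemma~\ref{hide} and the proof above apply as before.
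\end{remark}

\subsection{A convexification built from resolvents}

Fix $\gamma\in(0,1]$. Put $\kappa:=\gamma^2/24$ and assume $\epsilon\leq\kappa^2$. Let $m\geq1$ be the largest integer such that $\kappa^{m+1}\geq\epsilon$. Then
\begin{equation}\label{m}
\frac{K}{3\ln(1/\kappa)}\leq m\leq K .
\end{equation}
For $i\geq1$ and $p\in\R^N$, let $z_i(p):=J_{\kappa^{-i-1}}(p/\kappa)\in\B$. Equivalently,
\begin{equation}\label{zi}
p-\kappa z_i(p)\in\kappa^{-i}\,T(z_i(p)).
\end{equation}
Define
\[
V_i(p):=\ip{p}{z_i(p)}-\frac\kappa2\|z_i(p)\|^2+\frac12\|p\|^2,\qquad
V(p):=\max\left\{\frac1m\sum_{i=1}^mV_i(p),\ \|p\|^2-5\right\}.
\]
Finally, with $\Omega:=[-5,5]^N$ and $\beta:=(N/\kappa)\ln(10/\kappa)$, define for $x\in\B$
\begin{equation}\label{Psi}
\Psi_A(x):=\frac1\beta\ln\left(\frac1{\vol(\kappa\B)}\int_\Omega\exp\big(\beta\,[\ip{p}{x}-V(p)]\big)\,dp\right),\qquad\psi_A:=\frac{1+\Psi_A}4 .
\end{equation}
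By H\"older's inequality, $\Psi_A$ is convex, whether or not $V$ is.

The first two terms of $V_i$ imitate the support function of $T^{-1}(0)$, and $\Psi_A$ is a smoothed conjugate of $V$. The average over $i$ will make $V$ nearly convex, which is what allows the integral to be computed.

\bigbreak
\noindent\hrulefill
\begin{algo}\label{alg}
\textbf{Evaluation of $\psi_A$}\medskip

\noindent\textbf{Data:} $x\in\B$, a precision $\delta\in(0,1)$, and a mesh $\xi>0$ with $10/\xi$ an integer.\medskip

\noindent\textbf{Step 1: Integrand.} Put $F(p):=\beta[\ip{p}{x}-V(p)]$. Whenever Step 2 asks for a value at $p\in\Omega$:
\begin{description}
\item[(1.a)] Locate $p$ in the Freudenthal triangulation of the grid of mesh $\xi$ on $\Omega$. (In each cell, the simplices correspond to the orderings of the coordinates.)
\item[(1.b)] At the $N+1$ vertices of its simplex, approximate $z_1,\dots,z_m$ by Lemma~\ref{resol}, so as to obtain $F$ within $\xi$.
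\item[(1.c)] Return the affine interpolation $\widetilde F(p)$ of these values.
\end{description}
\textbf{Step 2: Integration.} Compute an estimate $Z$ of $\int_\Omega\exp\widetilde F$ by Theorem~\ref{AK}, with $\delta/4$ in place of $\delta$.\medskip

\noindent\textbf{Step 3: Output.} Return the projection of $\frac14\left(1+\frac1\beta\ln\frac{Z}{\vol(\kappa\B)}\right)$ onto $[0,1]$.
\end{algo}
\noindent\hrulefill

\subsection{Complexity analysis}

Since $\|z_i(p)\|\leq1$, we have $-1\leq V_i(p)\leq\frac12\|p\|^2+\|p\|$. Consequently,
\begin{equation}\label{regions}
V(p)=\frac1m\sum_{i=1}^mV_i(p)\ \text{ if }\|p\|\leq2,\qquad V(p)=\|p\|^2-5\ \text{ if }\|p\|\geq5 .
\end{equation}
The functions $V_i$ need not be convex. The key fact is that each one lies below the convex envelope of the preceding one.

\begin{lem}\label{interlace}
For all $i\geq1$ and $p,p'\in\R^N$,
\begin{equation}\label{sub}
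V_i(p')\geq V_{i+1}(p)+\ip{z_{i+1}(p)+p}{p'-p}.
\end{equation}
Moreover, if $p=\alpha p'+(1-\alpha)p''$ with $\alpha\in[0,1]$, then
\begin{equation}\label{near}
V(p)\leq\alpha V(p')+(1-\alpha)V(p'')+\frac{11}m .
\end{equation}
\end{lem}

\begin{proof}
Put $z:=z_{i+1}(p)$, $z':=z_i(p')$, $d:=z'-z$, $q:=p'-p$ and $X:=\ip{p'-\kappa z'}{d}$. By (\ref{zi}) and the monotonicity of $T$,
\[
X\geq\kappa\ip{p-\kappa z}{d}=\kappa\left(X-\ip{q}{d}+\kappa\|d\|^2\right).
\]
Thus $(1-\kappa)X\geq\|\kappa d\|^2-\ip{q}{\kappa d}\geq-\|q\|^2/4$. As $\kappa\leq1/2$, we get $X\geq-\|q\|^2/2$. Expanding the definitions,
\[
V_i(p')-V_{i+1}(p)-\ip{z+p}{q}=X+\frac\kappa2\|d\|^2+\frac12\|q\|^2\geq0,
\]
which is (\ref{sub}).

If $V(p)=\|p\|^2-5$, then (\ref{near}) follows from the convexity of $\|\cdot\|^2-5\leq V$. Otherwise, $\|p\|<5$ by (\ref{regions}). Inequality (\ref{sub}), applied at $p'$ and at $p''$, gives $V_{i+1}(p)\leq\alpha V_i(p')+(1-\alpha)V_i(p'')$. Hence
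\begin{align*}
V(p)&=\frac1m\sum_{i=1}^mV_{i+1}(p)+\frac{V_1(p)-V_{m+1}(p)}m\\
&\leq\alpha V(p')+(1-\alpha)V(p'')+\frac{2\|p\|+\kappa/2}m .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{sep}
The functions $\psi_A$ of (\ref{Psi}) form an $(\epsilon,\gamma,\gamma^2/96)$-convexification of $\M$.
\end{lem}

\begin{proof}
Let $x\in\B$. Put $y:=J_1(x)$, $w:=x-y\in T(y)$ and $r:=\|w\|\leq1$. For $1\leq i\leq m$, write $z:=z_i(p)$ and $\lambda:=\kappa^{-i}$, so that $2\leq\lambda\leq\kappa/\epsilon$. Monotonicity and (\ref{zi}) give
\begin{equation}\label{mono}
\ip{p-\kappa z-\lambda w}{z-y}\geq0 .
\end{equation}
We estimate
\[
f_i(p):=\ip{p}{x}-V_i(p)=\ip{p}{x-z}+\frac\kappa2\|z\|^2-\frac12\|p\|^2 .
\]

\emph{Lower estimate.} Let $\|p-w\|\leq\kappa$. By (\ref{mono}),
\[
(\lambda-1)\ip{w}{z-y}\leq\ip{p-w}{z-y}+\kappa\ip{z}{y-z}\leq2\kappa+\kappa/4,
\]
so $\ip{w}{z-y}\leq3\kappa$. It follows that $\ip{p}{x-z}\geq\ip{w}{x-z}-2\kappa\geq r^2-5\kappa$. Since $\frac12\|p\|^2\leq\frac12r^2+2\kappa$, we have $f_i(p)\geq\frac12r^2-7\kappa$. The ball $w+\kappa\B$ is contained in $2\B\subset\Omega$. Restricting the integral to this ball and using (\ref{regions}), we obtain
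\begin{equation}\label{low}
\Psi_A(x)\geq\tfrac12r^2-7\kappa .
\end{equation}

\emph{Upper estimate.} One always has $f_i(p)\leq2\|p\|+\frac\kappa2-\frac12\|p\|^2\leq2+\frac\kappa2$. If $r\leq\epsilon$, then (\ref{mono}) gives $\ip{p}{y-z}\leq\kappa\ip{z}{y-z}+2\kappa$, and hence
\[
f_i(p)\leq\left(\ip{p}{w}-\tfrac12\|p\|^2\right)+\kappa\left(\ip{z}{y}-\tfrac12\|z\|^2\right)+2\kappa\leq\tfrac12\epsilon^2+\tfrac12\kappa+2\kappa\leq3\kappa .
\]
Put $U:=3\kappa$ if $r\leq\epsilon$, and $U:=2+\kappa/2$ otherwise. For $\|p\|\geq5$, we have $\ip{p}{x}-V(p)\leq5-\|p\|$. Thus, for every $p$,
\[
\ip{p}{x}-V(p)\leq U-(\|p\|-5)_+ .
\]
Integration over level sets gives
\[
\int_{\R^N}\exp\big(-\beta(\|p\|-5)_+\big)\,dp=\vol(5\B)\int_0^\infty\beta\exp(-\beta s)\left(1+\frac s5\right)^Nds\leq2\,\vol(5\B),
\]
because $\beta\geq N$. Therefore
\begin{equation}\label{up}
\Psi_A(x)\leq U+\frac1\beta\ln\left(2(5/\kappa)^N\right)\leq U+\kappa .
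\end{equation}

By (\ref{low}) and (\ref{up}), $\Psi_A$ takes its values in $[-1,3]$. It is at most $4\kappa$ when $r\leq\epsilon$, and at least $5\kappa$ when $r\geq\gamma$. So $\psi_A$ satisfies Definition~\ref{def} with $a=\frac14+\kappa$ and $\eta=\kappa/4$.
\end{proof}

\begin{prop}\label{upper}
For a suitable mesh $\xi$, Algorithm~\ref{alg} evaluates $\psi_A$ with precision $\delta$. It makes at most $(NK/\delta)^{C}\exp(CN/K)$ forward calls, where $C$ depends only on $\gamma$.
\end{prop}

\begin{proof}
In this proof, implicit constants depend only on $\gamma$. Each $z_i$ is $\kappa^{-1}$-Lipschitz, so $F$ is $L$-Lipschitz on $\Omega$ with $L=O(N^{3/2})$. By Lemma~\ref{interlace} and (\ref{m}), $F$ satisfies the inequality of Theorem~\ref{AK} with $\Delta=11\beta/m=O(N/K)$.

The values computed in (1.b) are determined by the vertex and the selection, so $\widetilde F$ is a well-defined continuous function. On each simplex, its partial derivatives are difference quotients along edges of the grid. Hence $\widetilde F$ is $\sqrt N(L+2)$-Lipschitz, and $|\widetilde F-F|\leq(L\sqrt N+1)\xi$. Choose $\xi$ of order $\delta/N^2$, so that this error is at most $\delta/4$. Then Theorem~\ref{AK} applies to $\widetilde F$ with $\Delta+1$ in place of $\Delta$, and Step 2 asks for $(N/\delta)^{O(1)}\exp(O(N/K))$ values.

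Each value requires $m(N+1)$ resolvents, with parameters at most $1/\epsilon$, to an accuracy of order $\xi/N^{3/2}$. By Lemma~\ref{resol}, each of these takes $O(N(K+\ln(N/\delta)))$ forward calls. This proves the bound on the cost.

With probability at least $1-\delta/4$, we have $|\ln Z-\ln\int_\Omega\exp F|\leq\delta$. In that case the output is within $\delta/4$ of $\psi_A(x)$, since $\beta\geq1$. The error never exceeds $1$, so its mean is at most $\delta$.
\end{proof}

Propositions~\ref{lower} and~\ref{upper}, together with Lemma~\ref{sep}, give the main result.

\begin{teo}\label{main}
Fix $0<\gamma\leq1/12$ and $0<\eta\leq\gamma^2/96$. There are constants $c,C>0$ such that the following holds for all $N\geq2$ and $0<\epsilon\leq\gamma^4/576$, with $K=\ln(1/\epsilon)$.
\begin{description}
\item[(i)] Evaluating any $(\epsilon,\gamma,\eta)$-convexification of $\M$, or only of $\mathcal{F}_N$, with precision $\delta\leq c/K$ requires at least
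\[
\frac cK\,\exp\left(\frac{cN}{K}\right)
\]
forward or resolvent calls.
\item[(ii)] There is an $(\epsilon,\gamma,\eta)$-convexification of $\M$ that can be evaluated with any precision $\delta\in(0,1)$ by at most
\[
\left(\frac{NK}{\delta}\right)^{C}\exp\left(\frac{CN}{K}\right)
\]
forward calls.
\end{description}
\end{teo}

The lower bound applies to every convex merit function with reasonable error bounds.

\begin{coro}\label{merit}
For every $N$ and $A\in\mathcal{F}_N$, let $\psi_A:\B\to[0,1]$ be convex.
\begin{description}
\item[(i)] Suppose that $\mu_1(r_A)\leq\psi_A\leq\mu_2(r_A)$, where $\mu_1,\mu_2$ are nondecreasing and independent of $N$ and $A$, with $\mu_1(1/12)>0$ and $\mu_2(0^+)=0$. Then, for some fixed precision, evaluating $\psi_A$ requires $\exp(\Omega(N))$ calls.
\item[(ii)] Suppose that $N^{-k}r_A^{\,k}\leq\psi_A\leq N^kr_A^{1/k}$ for a fixed $k\geq1$. Then, for some precision $N^{-O(1)}$, evaluating $\psi_A$ requires $\exp(\Omega(N/\ln N))$ calls.
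\end{description}
\end{coro}

\begin{proof}
Apply Proposition~\ref{lower} with $\gamma=1/12$ and $a=\eta$. In (i), take $\eta:=\mu_1(1/12)/2$ and a fixed $\epsilon<\gamma$ with $\mu_2(\epsilon)\leq\eta$. In (ii), take $\eta:=(12N)^{-k}/2$ and $\epsilon:=(\eta N^{-k})^k$, so that $K=O(\ln N)$.
\end{proof}

The same chain of operators applies to convex sets, and hence to the sublevel sets of quasiconvex merit functions.

\begin{coro}\label{sets}
Fix $0<\epsilon<1/12$. For every $N$ and $A\in\mathcal{F}_N$, let $D_A$ be a convex set with
\[
\{x\in\B:r_A(x)\leq\epsilon\}\subset D_A\subset\{x\in\B:r_A(x)<1/12\}.
\]
Deciding membership in $D_A$ with probability at least $2/3$ requires $\exp(\Omega(N))$ calls.
\end{coro}

\begin{proof}
Here $n=\lceil64K\rceil$ is a constant. A majority vote over $O(n)$ runs reduces the probability of error to $\delta:=2^{-n-4}$. The resulting procedure evaluates, with precision $\delta$, the function equal to $0$ on $D_A$ and to $1$ elsewhere. The value of this function at a midpoint is at most the sum of its values at the two endpoints. The proof of Proposition~\ref{lower} therefore gives
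\[
\bar y_j\leq2\bar y_{j+1}+3\delta+3\bar\pi,\qquad\bar y_0\geq1-\delta,\qquad\bar y_n\leq\delta .
\]
Thus $1-\delta\leq2^n(4\delta+3\bar\pi)$, so $\bar\pi\geq2^{-n}/6$. The definition of $\bar\pi$ gives the result.
\end{proof}

\section{Concluding Remarks}

A monotone inclusion has a convex solution set and can be solved approximately with polynomially many oracle calls. Yet a convex description of its approximate solutions costs $\exp(\Theta(N/\ln(1/\epsilon)))$ calls to evaluate, up to polynomial factors. By Remark~\ref{examples}, no such cost arises for subdifferentials.

For bundle methods, this means that a better choice of polyhedral approximation, or of enlargement, cannot provide a tractable analogue of the $\epsilon$-subdifferential. The convergence of the methods of \cite{BSS2,Nag} and the certificates of \cite{NOR} are not affected. Their convex models depend on the history of the run, and they certify some approximate solutions without having to recognize all of them. Theorem~\ref{main} shows that in high dimension such models cannot be replaced by a tractable convex merit function that depends only on the operator and has reasonable error bounds.

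Two questions remain open. We have not determined how the exponent in Theorem~\ref{main} depends on $\gamma$. Also, our lower bounds concern oracles. It would be useful to know which classes of explicitly given operators, beyond those of \cite{JN}, admit a tractable convexification.

\end{document}
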